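# The Price of Monotonicity in δ-Correct Best-Arm Selection for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting the arm with the largest mean, with error probability at most $\delta$, when the $(1+\epsilon)$-th absolute moments have a known bound. Agrawal, Juneja and Glynn showed that $T(\mu)\log(1/\delta)$ samples are asymptotically necessary and sufficient. Their test can count a large reward as evidence against the arm that produced it. We show that optimality forces this behaviour. Call an algorithm *monotone* if improving an arm's rewards never lowers its chance of being selected. We first characterize the classes of distributions that admit a monotone $\delta$-correct algorithm. The Pareto, lognormal and Weibull families admit none, although $O(\log(1/\delta))$ samples suffice for them without monotonicity. Under the moment bound, we find the exact constant $T_{\rm mon}(\mu)$ for monotone algorithms, with a lower bound and a matching algorithm. It exceeds $T(\mu)$ whenever a suboptimal arm is unbounded above. With two arms it can be of order $T(\mu)^2$, and it is never of larger order.

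## 1 Introduction

In the best-arm problem, an algorithm samples sequentially from $K$ unknown distributions $\mu=(\mu_1,\dots,\mu_K)$ and must name the one with the largest mean with probability at least $1-\delta$. Garivier and Kaufmann (2016) found the optimal expected sample size, as $\delta\to0$, for single-parameter exponential families. Agrawal, Juneja and Glynn (2020), henceforth AJG, did so for

$$\mathcal L=\{\eta:\ \mathbb E_\eta|X|^{p}\le B\},\qquad p=1+\epsilon>1 .$$

Their analysis extends the dual formulas of Honda and Takemura (2010), and was later carried over to regret and to tail-risk measures (Agrawal et al., 2021a,b). Degenne and Serré (2026) give a variational description of the optimal constant for general identification problems.

In AJG's dual formula, a reward $y$ multiplies the evidence that an arm's mean is *below* $x$ by

$$1-\lambda_1(y-x)+\lambda_2(|y|^p-B).$$

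This factor increases for large $y$. A large reward uses up moment budget, and leaves less of it for rewards that have not yet been seen. We ask whether this feature can be removed without losing optimality.

The requirement that better observations should not hurt a candidate is classical in ranking and selection (the "just" rules of Gupta and Nagel, 1971). It is also used to give incentives to strategic arms with bounded rewards (Esmaeili et al., 2025). A related requirement is robustness to helpful changes, as in semirandom models (Feige and Kilian, 2001). The closest result in spirit to ours is that of Moitra et al. (2016), who show that helpful changes move the threshold for community detection. Fan and Glynn (2021) show that regret-optimal bandit algorithms are fragile under misspecification. For monotone algorithms on $\mathcal L$, we know of no earlier lower bound on the constant beyond AJG's.

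**Contributions.** Our first result is a necessary and sufficient condition for a monotone $\delta$-correct algorithm to exist. It excludes standard two-parameter families that AJG's impossibility result does not reach.

Our **main contribution** is the exact asymptotic sample complexity $T_{\rm mon}(\mu)\log(1/\delta)$ of monotone algorithms on $\mathcal L$, and a sharp comparison with the unrestricted one. Let

$$s(\mu)=1-\max_a\mathbb E_{\mu_a}|X|^p/B$$

be the slack in the moment bound. We prove that

$$T(\mu)\ \le\ T_{\rm mon}(\mu)\ \le\ C_\epsilon\,\big(T(\mu)+K\big)\min\{T(\mu),\,1/s(\mu)\}.$$

The first inequality is strict whenever a suboptimal arm is unbounded above, as in AJG's Pareto experiment. Two-armed examples attain the second up to constants, for every $\epsilon>0$. The lower bound also covers algorithms that stop when median-of-means, trimmed-mean or Catoni confidence intervals separate, whatever their sampling rule.

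**Roadmap.** Section 2 gives the background and the impossibility result. Section 3 develops the lower bound, its dual form and the comparison with $T(\mu)$. Section 4 presents the matching algorithm, and Section 5 discusses bounded supports. Proofs not given in the main text are in the appendices.

## 2 Background and an Impossibility Result

Let $m(\eta)$ and $F_\eta$ be the mean and the distribution function of $\eta$. Write $\eta\preceq\nu$ if $F_\eta\ge F_\nu$. Let $d(\cdot,\cdot)$ be the Bernoulli KL divergence and $\delta_y$ the unit mass at $y$. Throughout, $K\ge2$ and $\delta<1/2$.

An algorithm acts on real data, so it can be run on any vector $\nu$ of distributions on $\mathbb R$. Let $\tau$ be its stopping time, $N_a$ its number of pulls of arm $a$, and $q_a(\nu)$ the probability that it stops and selects $a$. An *instance* of a class $\mathcal H$ is a vector $\mu\in\mathcal H^K$ with a unique best arm $a^*(\mu)$. The algorithm is *$\delta$-correct* on $\mathcal H$ if $q_{a^*(\mu)}(\mu)\ge1-\delta$ for every instance. The algorithms we construct also stop almost surely on every instance.

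We use the data-processing inequality (Kaufmann et al., 2016; Garivier et al., 2019): if $\mathbb E_\mu\tau<\infty$, then for every $\nu$,

$$\sum_a\mathbb E_\mu[N_a]\,\mathrm{KL}(\mu_a,\nu_a)\ \ge\ d\big(q_1(\mu),q_1(\nu)\big).\tag{1}$$

**Definition 1.** An algorithm is *monotone* if, for each $a$, $q_a(\nu)$ is nondecreasing in $\nu_a$ for the order $\preceq$.

A *helpful change* of an instance increases its best arm and decreases the others in this order. A $\delta$-correct algorithm is *robust* if, after any helpful change, it selects a wrong arm with probability at most $\delta$.

An algorithm is monotone if raising the rewards of the selected arm never changes the selection. It is robust if it discards arms only by comparing confidence intervals that are jointly valid at level $\delta$ and whose endpoints are nondecreasing in the rewards. Both statements follow by coupling.

**Lemma 2.** *Consider an algorithm that is $\delta$-correct on $\mathcal H$ and is monotone or robust. Let $\kappa$ be an instance with best arm $b\ne1$. If $\nu_1\preceq\kappa_1$, $\nu_b\succeq\kappa_b$, and $\nu_a=\kappa_a$ otherwise, then $q_1(\nu)\le\delta$.*

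*Proof.* The robust case holds by definition. In the monotone case, replacing $\kappa_b$ by $\nu_b$ keeps $q_b\ge1-\delta$, so $q_1\le\delta$. Replacing $\kappa_1$ by $\nu_1$ cannot then increase $q_1$. ∎

For $\zeta>0$ and any distribution $\eta$, define

$$U_\zeta(\eta)=\sup\{m(\kappa):\kappa\in\mathcal H,\ F_\kappa\ge F_\eta-\zeta\},\qquad L_\zeta(\eta)=\inf\{m(\kappa):\kappa\in\mathcal H,\ F_\kappa\le F_\eta+\zeta\}.$$

**Definition 3.** $\mathcal H$ is *order-continuous* if, for each $\eta\in\mathcal H$, both $U_\zeta(\eta)$ and $L_\zeta(\eta)$ tend to $m(\eta)$ as $\zeta\downarrow0$.

**Theorem 4.** *Suppose that the means of the members of $\mathcal H$ form an interval of $\mathbb R$. A monotone $\delta$-correct algorithm on $\mathcal H$ exists if and only if $\mathcal H$ is order-continuous.*

**Corollary 5.** *Let $\mathcal H$ be the Pareto (shape above one), lognormal or Weibull family, with both parameters unknown. No monotone algorithm is $\delta$-correct on $\mathcal H$. There are, however, $\delta$-correct algorithms with $\mathbb E_\mu\tau=O(\log(1/\delta))$ on every instance.*

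Each of these families has members with a large mean that are almost always close to zero. A monotone algorithm must treat every arm essentially as well as it treats them.

## 3 Lower Bound

From now on $\mathcal H=\mathcal L$ and $a^*(\mu)=1$. We rescale the rewards so that $B=1$, and all means then lie in $[-1,1]$. For $\eta\in\mathcal L$ and $x\in(-1,1)$, define

$$\mathrm{KL}^U_{\inf}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\ \kappa\in\mathcal L,\ m(\kappa)\ge x\},$$

$$\mathrm{KL}^U_{\rm mon}(\eta,x)=\inf\{\mathrm{KL}(\eta,\nu):\ \nu\succeq\kappa\text{ for some }\kappa\in\mathcal L\text{ with }m(\kappa)\ge x\}.$$

Here $\nu$ need not belong to $\mathcal L$. Let $\eta^-$ be the law of $-X$ for $X\sim\eta$. For either subscript, set $\mathrm{KL}^L(\eta,x)=\mathrm{KL}^U(\eta^-,-x)$.

AJG (Sections 3 and 4.3) prove that the optimal coefficient of $\log(1/\delta)$, which they write as $1/V(\mu)$, is

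$$T(\mu)=\min\Big\{\sum_a n_a:\ n\ge0,\ \ n_1\mathrm{KL}^L_{\inf}(\mu_1,x)+n_j\mathrm{KL}^U_{\inf}(\mu_j,x)\ge1\ \ \forall j\ne1,\ x\in(-1,1)\Big\}.\tag{2}$$

Define $T_{\rm mon}(\mu)$ by (2) with $\mathrm{KL}_{\rm mon}$ in place of $\mathrm{KL}_{\inf}$. Since $\mathrm{KL}_{\rm mon}\le\mathrm{KL}_{\inf}$, we have $T_{\rm mon}\ge T$.

**Theorem 6.** *Every $\delta$-correct algorithm on $\mathcal L$ that is monotone or robust satisfies, on every instance,*

$$\mathbb E_\mu\tau\ \ge\ T_{\rm mon}(\mu)\,d(1-\delta,\delta)\ \ge\ T_{\rm mon}(\mu)\log\frac1{2.4\delta}.$$

### 3.1 Dual Formulation

Let

$$g_{\lambda,x}(y)=1-\lambda_1(y-x)+\lambda_2(|y|^p-1),\qquad S(x)=\{\lambda\in[0,\infty)^2:\ g_{\lambda,x}\ge0\text{ on }\mathbb R\}.$$

The set $S(x)$ is convex and compact, since $y=1$ and $y=0$ give $\lambda_1\le1/(1-x)$ and $\lambda_2\le1+\lambda_1$. Every nonzero $\lambda\in S(x)$ has $\lambda_2>0$. AJG (Section 3.2) prove that

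$$\mathrm{KL}^U_{\inf}(\eta,x)=\max_{\lambda\in S(x)}\mathbb E_\eta\log g_{\lambda,x}(X).\tag{3}$$

Let $g^\downarrow_{\lambda,x}(y)=\inf_{z\le y}g_{\lambda,x}(z)$, which is nonincreasing. For $\lambda\ne0$ it equals $g_{\lambda,x}(\min\{y,u_\lambda\})$, where $u_\lambda=(\lambda_1/(p\lambda_2))^{1/\epsilon}$.

**Theorem 7.** *For $\eta\in\mathcal L$ and $x\in(-1,1)$,*

$$\mathrm{KL}^U_{\rm mon}(\eta,x)=\max_{\lambda\in S(x)}\mathbb E_\eta\log g^\downarrow_{\lambda,x}(X).\tag{4}$$

Thus the rewards are clipped at $u_\lambda$. In (3), the same expression locates the extra atom of the least favourable distribution.

**Lemma 8.**

*(a) $\mathrm{KL}^U_{\rm mon}(\eta,\cdot)$ is finite, convex and nondecreasing on $(-1,1)$. It tends to $0$ as $x\downarrow-1$ and, if $m(\eta)<1$, to $\infty$ as $x\uparrow1$. The same holds for $\mathrm{KL}^U_{\inf}$.*

*(b) The subgradients of $\mathrm{KL}^U_{\rm mon}(\eta,\cdot)$ at $x$ are exactly the coordinates $\lambda_1$ of the maximizers in (4).*

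### 3.2 Comparison with the Unrestricted Lower Bound

**Theorem 9.**

*(a) If some $\mu_j$ with $j\ne1$ is unbounded above, or $\mu_1$ is unbounded below, then $T_{\rm mon}(\mu)>T(\mu)$.*

*(b) There is a constant $C_\epsilon$, depending only on $\epsilon$, such that on every instance*

$$T_{\rm mon}(\mu)\le C_\epsilon\,(T(\mu)+K)\min\{T(\mu),1/s(\mu)\}.$$

*(c) For every $\epsilon>0$ and $h\in(0,1/6]$, there is a two-armed instance with*

$$\frac{3h}8\le s(\mu)\le2h,\qquad \frac1{3h}\le T(\mu)\le\frac{24}h,\qquad T_{\rm mon}(\mu)\ge\frac1{25h^2}.$$

Taking $x=0$ in (2) and using (7) below shows that $T(\mu)\ge1/\log2$. So, with two arms, the largest $T_{\rm mon}$ among instances with $T\le t$ is $\Theta(t^2)$ as $t\to\infty$. Likewise, the largest ratio $T_{\rm mon}/T$ among instances with slack at least $s$ is $\Theta(1/s)$ as $s\to0$.

In the example for (c), the worse arm takes two values. An unrestricted algorithm sees how large the high reward is, and deduces from the moment bound that it cannot be frequent. A slightly *smaller* high reward could be more frequent and give a larger mean. A monotone algorithm must therefore estimate the frequency to within order $h$.

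Part (b) says that no other mechanism costs more. It rests on an inequality for a single arm.

**Proposition 10.** *There is $c_\epsilon>0$ such that, for all $\eta\in\mathcal L$ and $x\in(m(\eta),1)$,*

$$\mathrm{KL}^U_{\rm mon}(\eta,x)\ \ge\ c_\epsilon\,\big(1-\mathbb E_\eta|X|^p+x-m(\eta)\big)\,\min\{1,\mathrm{KL}^U_{\inf}(\eta,x)\}.$$

The example also shows that a small helpful change can destroy almost all of the error exponent of any optimal algorithm, including AJG's.

**Corollary 11.** *For $h\in(0,1/6]$, there are a two-armed instance and a helpful change of it, moving each reward by at most $12h$, with the following property. Any family of $\delta$-correct algorithms that attains (2) on all instances selects the wrong arm after the change with probability at least $\delta^{600h+o(1)}$ as $\delta\to0$.*

## 4 An Optimal Monotone Algorithm and its Guarantees

Clipping makes the evidence monotone. With plug-in tracking, however, an arm's rewards also affect how often each arm is sampled, and monotonicity of the selection is unclear. We instead try sampling plans in an order that does not depend on the data. The use of fixed blocks is in the spirit of Degenne and Serré (2026).

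### 4.1 Plans

A *plan* $\pi$ consists of:

- a leader $a$, positive integers $n_1,\dots,n_K$ with sum $|n|$, and a gain $r>0$;
- for each $j\ne a$, a point $x_j\in(-1,1)$ and parameters $\lambda^j\in S(x_j)$, $\gamma^j\in S(-x_j)$ with $n_a\gamma_1^j=n_j\lambda^j_1>0$.

Put $g_j^-(y)=g^\downarrow_{\lambda^j,x_j}(y)$ and $g_j^+(y)=g^\downarrow_{\gamma^j,-x_j}(-y)$. We require both to have a positive minimum. The *cost* of the plan is $c(\pi)=|n|/r$.

A *block* takes $n_i$ new samples from each arm $i$ and computes the scores

$$Y_j=\sum_{l=1}^{n_a}\log g_j^+(X_{a,l})+\sum_{l=1}^{n_j}\log g_j^-(X_{j,l}),\qquad j\ne a.$$

Each score is nondecreasing in the leader's rewards and nonincreasing in the others. If $\mu\in\mathcal L^K$ and $m(\mu_a)\le m(\mu_j)$, then $g^\downarrow\le g$ gives

$$\mathbb E_\mu e^{Y_j}\le\exp\big(n_a\gamma^j_1(m(\mu_a)-x_j)-n_j\lambda_1^j(m(\mu_j)-x_j)\big)\le1.\tag{5}$$

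A plan is *good* for $\mu$ if its leader is $a^*(\mu)$ and $\mathbb E_\mu Y_j>r$ for all $j\ne a^*(\mu)$.

**Lemma 12.** *There is a fixed sequence of plans $\pi_1,\pi_2,\dots$ such that, for every instance $\mu$,*

$$\inf\{c(\pi_i):\ \pi_i\text{ is good for }\mu\}\le T_{\rm mon}(\mu).$$

### 4.2 Sampling and Stopping Rules

The algorithm $\mathbf{AL}_{\rm mon}$ works in rounds $k=1,2,\dots$. Set

$$\ell_k=\log\frac{2^k}\delta,\qquad M_k=\lceil\ell_k^{1/4}\rceil,\qquad w_k=\ell_k^{1/2},$$

$$\Lambda_k=M_kw_k+\Big(1+\frac1{M_k}\Big)\big(\ell_k+M_k\log(M_k+1)\big).$$

Round $k$ proceeds as follows.

1. Give each arm zero credit. Among $\pi_1,\dots,\pi_{M_k}$, keep those with $|n|\le M_k$ and $r\ge1/M_k$. Order them by increasing cost, breaking ties by index.
2. Run blocks of the current plan. Its $t$-th block *passes* if, for every $j$, the sum of its first $t$ scores $Y_j$ is at least $tr-w_k$.
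3. Each passed block adds $r$ to the leader's credit. If that credit reaches $\Lambda_k$, stop and select the leader.
4. At the first block that does not pass, move to the next plan, keeping all credits. If no plan remains, start round $k+1$.

### 4.3 Theoretical Guarantees

**Theorem 13.** *$\mathbf{AL}_{\rm mon}$ is monotone, $\delta$-correct on $\mathcal L$, and robust. On every instance,*

$$\lim_{\delta\to0}\frac{\mathbb E_\mu\tau}{\log(1/\delta)}=T_{\rm mon}(\mu).$$

**Proof of monotonicity.** Draw in advance separate independent samples for every block of every plan in every round. This does not change the law of the run. Let $D_{k,\pi}\le\infty$ be the number of blocks that $\pi$ would pass in round $k$ before its first failure.

The algorithm selects the leader of the first pair $(k,\pi)$ for which $\sum_{\pi'}r_{\pi'}D_{k,\pi'}\ge\Lambda_k$. The sum is over the plans of round $k$, up to and including $\pi$, that have the same leader as $\pi$.

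Raising the samples of arm $a$ can only increase $D_{k,\pi}$ for plans led by $a$, and can only decrease it for the others. If $a$ was selected, it therefore remains selected. A quantile coupling gives monotonicity. ∎

**Proof of $\delta$-correctness and robustness.** Fix a round and drop its index. For a plan whose leader is not arm 1, define $\bar D_\pi$ like $D_\pi$, but using only the score $Y_1$. Then $D_\pi\le\bar D_\pi$. This remains true if $D_\pi$ is computed after a coupled helpful change and $\bar D_\pi$ before it.

By (5) and Markov's inequality, $\mathbb P(\bar D_\pi\ge t)\le e^{w-tr_\pi}$. Hence $r_\pi\bar D_\pi$ is stochastically smaller than $w$ plus a standard exponential variable. So

$$\mathbb E[r_\pi\bar D_\pi]\le w+1,\qquad \mathbb E e^{\theta r_\pi\bar D_\pi}\le\frac{e^{\theta w}}{1-\theta}\quad(0<\theta<1).\tag{6}$$

There are at most $M$ such plans, and their $\bar D_\pi$ are independent. With $\theta=M/(M+1)$, the probability of a wrong selection in this round is at most

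$$\mathbb P\Big(\sum_\pi r_\pi\bar D_\pi\ge\Lambda\Big)\le e^{-\theta(\Lambda-Mw)}(M+1)^M=e^{-\ell}.$$

Summing over rounds gives $\delta$. ∎

Almost sure termination and the sample complexity are proved in Appendix C. The idea is that a good plan rarely fails, and that the plans tried before it earn credit at no greater cost.

## 5 Discussion on Bounded-Support Distributions

The obstruction disappears for the class of distributions on $[0,1]$. Suppose that $\eta$ and $\kappa$ belong to this class and $\nu\succeq\kappa$. Clipping $\nu$ at $1$ gives a member of the class that still dominates $\kappa$. The same clipping leaves $\eta$ unchanged, so it cannot increase $\mathrm{KL}(\eta,\nu)$. The two KL projections therefore coincide.

Under a moment bound, there is no level at which every distribution can be clipped without loss. This is the source of the gap in Theorem 9.

## 6 Conclusions

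AJG's guarantee cannot be strengthened to include monotonicity or robustness to helpful changes. Either requirement replaces $T(\mu)$ by $T_{\rm mon}(\mu)$. With two arms, the loss is bounded when the slack is bounded away from zero, and can square the complexity when the moment bound is nearly tight. Without a moment bound, monotone selection can be impossible even in a two-parameter family.

Our algorithm enumerates plans, and its sample complexity guarantee is only asymptotic. A practical monotone algorithm with the same constant remains to be found.

## Appendix A. Proofs from Section 2

### A.1 Proof of Theorem 4

**Necessity.** Suppose that $\lim_{\zeta\downarrow0}U_\zeta(\eta)>m(\eta)$. Choose $\eta'\in\mathcal H$ with mean strictly between these two values, and let $\mu=(\eta',\eta,\dots,\eta)$.

For each $\zeta\in(0,1)$ there is $\kappa\in\mathcal H$ with $m(\kappa)>m(\eta')$ and $F_\kappa\ge F_\eta-\zeta$. Define $\nu$ by

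$$F_\nu=(F_\eta-\zeta)_++(F_\kappa-1+\zeta)_+ .$$

Considering the cases $F_\kappa\le1-\zeta$ and $F_\kappa>1-\zeta$ shows that $F_\nu\le F_\kappa$. The first term is the distribution function of a submeasure of $\eta$ with mass $1-\zeta$. So $\nu$ is within $\zeta$ of $\eta$ in total variation.

Lemma 2 gives $q_1(\eta',\nu,\eta,\dots,\eta)\le\delta$. By coupling, under $\mu$ the algorithm selects arm 1 within $t$ samples with probability at most $\delta+t\zeta$. Letting $\zeta\downarrow0$ and then $t\to\infty$ gives $q_1(\mu)\le\delta<1-\delta$, a contradiction.

If instead $\lim L_\zeta(\eta)<m(\eta)$, put $\eta$ on arm 1 and give the other arms distinct means between these two values. Then apply the reflected construction to arm 1.

**Sufficiency.** We use confidence bounds of the type introduced by Anderson (1969). Sample the arms in turn. Once each has $n$ samples, let $\hat\mu_a$ be the empirical distributions and set $\zeta_n^2=\log(4Kn^2/\delta)/(2n)$. Stop if some $a$ satisfies $L_{\zeta_n}(\hat\mu_a)>U_{\zeta_n}(\hat\mu_j)$ for all $j\ne a$, and select the smallest such $a$. Both $L_\zeta$ and $U_\zeta$ are nondecreasing for $\preceq$, so the algorithm is monotone.

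The DKW inequality (Massart, 1990) gives

$$\mathbb P(\|F_{\hat\mu_a}-F_{\mu_a}\|_\infty>\zeta_n)\le2e^{-2n\zeta_n^2}=\frac{\delta}{2Kn^2}.$$

Outside this event,

$$L_{2\zeta_n}(\mu_a)\le L_{\zeta_n}(\hat\mu_a)\le m(\mu_a)\le U_{\zeta_n}(\hat\mu_a)\le U_{2\zeta_n}(\mu_a).$$

The inner inequalities and a union bound limit the error probability to $\delta$. The outer ones, order-continuity and the Borel–Cantelli lemma give almost sure termination. ∎

### A.2 Proof of Corollary 5

Each family is closed under scaling and contains mean-one laws that converge weakly to $\delta_0$:

- Pareto laws with shape $\alpha\downarrow1$ and scale $(\alpha-1)/\alpha$;
- the laws of $e^{\sigma Z-\sigma^2/2}$, with $Z$ standard normal and $\sigma\to\infty$;
- the laws of $E^n/n!$, with $E$ standard exponential and $n\to\infty$.

Given $\eta\in\mathcal H$ and $\zeta>0$, choose $y>0$ with $F_\eta(y)\le\zeta$. There are members $\kappa$ of any prescribed positive mean with $F_\kappa(y)\ge1-\zeta$, and these satisfy $F_\kappa\ge F_\eta-\zeta$. Thus $U_\zeta(\eta)=\infty$, and Theorem 4 applies.

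In each family, $\log X$ has a location–scale form, so two quantiles determine the parameters continuously. The mean is therefore continuous on $\mathcal H$ in the Kolmogorov metric. Run the algorithm of A.1 with both bounds taken over $\{\kappa\in\mathcal H:\|F_\kappa-F_{\hat\mu_a}\|_\infty\le\zeta_n\}$. It is $\delta$-correct. Moreover, $\mathbb P_\mu(\tau>Kn)\le\delta/(2n^2)$ once $\zeta_n$ is below a constant depending on $\mu$. This gives $\mathbb E_\mu\tau=O(\log(1/\delta))$. ∎

## Appendix B. Proofs from Section 3

We abbreviate $\mathrm{KL}_{\inf}$ by $I$ and $\mathrm{KL}_{\rm mon}$ by $J$.

Replacing $\kappa$ by $(1-\rho)\kappa+\rho\delta_1$ keeps it in $\mathcal L$ and increases $\mathrm{KL}(\eta,\kappa)$ by at most $-\log(1-\rho)$. Hence

$$I^U(\eta,x')\le I^U(\eta,x)+\log\frac{1-x}{1-x'},\qquad -1\le x\le x'<1,\tag{7}$$

where $I^U(\eta,x)=0$ for $x\le m(\eta)$.

We also use the convex function $\psi(y)=|y|^p-1-p(y-1)$. It is positive for $y\ne1$, and

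$$\mathbb E_\kappa\psi(X)\le p\,(1-m(\kappa))\qquad\text{for }\kappa\in\mathcal L.\tag{8}$$

### B.1 Proof of Theorem 6

Assume that $\mathbb E_\mu\tau<\infty$, and fix $j\ne1$ and $x\in(-1,1)$. Take $\kappa_1,\kappa_j\in\mathcal L$ with $m(\kappa_1)\le x\le m(\kappa_j)$, and take $\nu_1\preceq\kappa_1$ and $\nu_j\succeq\kappa_j$. Put $\kappa_a=\nu_a=\mu_a$ for the other arms.

If one of those other arms has mean above $m(\kappa_j)$, reset $\kappa_j=\nu_j=\mu_j$, and let $b$ maximize $m(\mu_b)$ over $b\ne1$. Otherwise let $b=j$. In both cases $b$ has maximal mean in $\kappa$.

Now mix both $\kappa_b$ and $\nu_b$ with $\delta_1$, with weight $\rho>0$. This makes $b$ the unique best arm of $\kappa$. (If $m(\kappa_b)=1$, it was already unique.) Lemma 2 gives $q_1(\nu)\le\delta$. Applying (1) and letting $\rho\downarrow0$, we obtain for the original $\nu_1,\nu_j$,

$$\mathbb E_\mu[N_1]\,\mathrm{KL}(\mu_1,\nu_1)+\mathbb E_\mu[N_j]\,\mathrm{KL}(\mu_j,\nu_j)\ge d(1-\delta,\delta).$$

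Taking infima shows that $n_a=\mathbb E_\mu[N_a]/d(1-\delta,\delta)$ is feasible for $T_{\rm mon}(\mu)$. ∎

### B.2 Proof of Theorem 7

Let $\Phi(\lambda,x)=\mathbb E_\eta\log g^\downarrow_{\lambda,x}(X)$ for $\lambda\in S(x)$. As an infimum of continuous functions that are affine in $\lambda$, $g^\downarrow_{\lambda,x}(y)$ is concave in $\lambda$ and upper semicontinuous in $(\lambda,x)$. Locally in $x$, it is bounded by a multiple of $1+|y|^p$. So $\Phi$ is concave in $\lambda$ and, by Fatou's lemma, upper semicontinuous. In particular, the maximum in (4) is attained.

**Weak duality.** Let $\nu\succeq\kappa\in\mathcal L$ with $m(\kappa)\ge x'$. Then

$$\mathbb E_\nu g^\downarrow_{\lambda,x}\le\mathbb E_\kappa g^\downarrow_{\lambda,x}\le\mathbb E_\kappa g_{\lambda,x}\le1-\lambda_1(x'-x).$$

For $f\ge0$ we have $\mathbb E_\eta\log f\le\mathrm{KL}(\eta,\nu)+\mathbb E_\nu f-1$. Therefore

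$$J^U(\eta,x')\ge\Phi(\lambda,x)+\lambda_1(x'-x).\tag{9}$$

Taking $x'=x$ gives "$\ge$" in (4).

**The reverse inequality.** Let $\mathcal C$ be the convex hull of the laws of $\min\{X,u\}$, for $X\sim\eta$ and $u\ge0$. Each $\eta'\in\mathcal C$ belongs to $\mathcal L$ and satisfies $\eta'\preceq\eta$. So there is a Markov kernel $Q$ with $\eta'Q=\eta$ and $Q(y,[y,\infty))=1$ for all $y$.

For any $\kappa$, we have $\kappa Q\succeq\kappa$ and $\mathrm{KL}(\eta,\kappa Q)\le\mathrm{KL}(\eta',\kappa)$. Hence $J^U(\eta,x)\le I^U(\eta',x)$. By (3), for each $\rho>0$,

$$J^U(\eta,x)\le\inf_{\eta'\in\mathcal C}\ \max_{\lambda\in S(x)}\mathbb E_{\eta'}\log(g_{\lambda,x}+\rho).$$

The objective is finite and affine in $\eta'$. It is concave and continuous in $\lambda$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) lets us exchange the two operations.

For a given $\lambda\ne0$, choose $\eta'$ to be the law of $\min\{X,u_\lambda\}$. For $\lambda=0$, any choice will do. Since $g^\downarrow_{\lambda,x}+\rho=(1+\rho)g^\downarrow_{\lambda/(1+\rho),x}$, we get

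$$J^U(\eta,x)\le\max_\lambda\Phi(\lambda,x)+\log(1+\rho).$$

Let $\rho\downarrow0$. ∎

### B.3 Proof of Lemma 8

(a) Both functions are nondecreasing by definition. They are convex because the constraints are preserved by mixtures and KL is convex. Finiteness and the limit at $-1$ follow from (7) and $J^U\le I^U$.

If $m(\eta)<1$, choose $y<1$ with $F_\eta(y)>0$. By (8), every $\nu$ that is feasible for $J^U(\eta,x)$ has $F_\nu(y)\le p(1-x)/\psi(y)$. Since $\mathrm{KL}(\eta,\nu)\ge d(F_\eta(y),F_\nu(y))$, both functions diverge as $x\uparrow1$.

(b) By (9), the first coordinate of any maximizer is a subgradient. Conversely, let $x_n\downarrow x$ and let $\lambda^n$ be a maximizer at $x_n$. Then $\lambda_1^n$ tends to the right derivative at $x$. A subsequence of $\lambda^n$ converges to some $\lambda\in S(x)$. This limit is a maximizer at $x$, because $\Phi$ is upper semicontinuous and $J^U(\eta,\cdot)$ is continuous.

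The left derivative is attained in the same way. The set of maximizers is convex, so all intermediate values are attained too. ∎

### B.4 Proof of Proposition 10

Write $m=m(\eta)$, $\Delta=x-m$, $s=1-\mathbb E|X|^p$, $I=I^U(\eta,x)$ and $J=J^U(\eta,x)$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

Let $p'=\min\{p,2\}>1$. Put $\omega(z)=z^2$ for $|z|\le1$ and $\omega(z)=|z|^p$ otherwise. Then $\omega(\theta z)\le\theta^{p'}\omega(z)$ for $\theta\in[0,1]$.

**Step 1: an explicit dual point.** We claim that

$$J\ge\alpha\Delta-C\big[\alpha^ps+\mathbb E\,\omega(\alpha(X-x))\big]\qquad\text{for }0<\alpha\le\frac1{4p}.\tag{10}$$

Take $\lambda=(\alpha,\alpha^p/p)$, a choice in the style of Catoni (2012), and write $g=g_{\lambda,x}$. Then $u_\lambda=1/\alpha$ and $g\ge1/p-2\alpha\ge1/(2p)$, so $\lambda\in S(x)$. Put

$$Z=\alpha(X-x),\qquad H=\frac{|\alpha X|^p-|\alpha x|^p}p,\qquad \xi=\frac{\alpha^p(1-|x|^p)}p\in[0,1].$$

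Then $g(X)-1=-Z+H-\xi$ and $|H|\le C(|Z|+|Z|^p)$. We show that, pointwise,

$$\log g^\downarrow(X)\ge g(X)-1-C(\omega(Z)+\xi^2).\tag{11}$$

If $|Z|\le1/2$, then $X\le u_\lambda$, and (11) follows from $\log(1+w)\ge w-Cw^2$ for $1+w\ge1/(2p)$. If $|Z|>1/2$, it follows from $\log g^\downarrow\ge-\log(2p)$, $g(X)-1\le C\omega(Z)$ and $\omega(Z)\ge1/4$.

Next,

$$\xi=\mathbb EH+\frac{\alpha^ps}p\le C\sqrt{\mathbb E\omega(Z)}+C\,\mathbb E\omega(Z)+\alpha^ps.$$

Since $\xi\le1$, this gives $\xi^2\le C(\mathbb E\omega(Z)+\alpha^ps)$. Finally, $\mathbb Eg(X)-1=\alpha\Delta-\alpha^ps/p$. Taking expectations in (11) and using Theorem 7 proves (10).

The bracket in (10) is $O(\alpha^{p'})$ as $\alpha\downarrow0$. Hence $I\ge J>0$.

**Step 2: choosing the scale from the unrestricted optimum.** Now let $\lambda$ maximize (3). As $I>0$, we have $\lambda_2>0$. If $\lambda_2>1$, replace $\lambda$ by $\lambda/\lambda_2$, and call this the *rescaled case*. In both cases $\lambda\in S(x)$ and $\lambda_2\le1$. Put

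$$W=g_{\lambda,x}(X)-1,\qquad I_0=\mathbb E\log(1+W),\qquad R=\mathbb E[W-\log(1+W)]\ge0.$$

Without rescaling, $I_0=I$. With rescaling, $I_0\ge0$ by concavity. Computing $\mathbb EW$ gives

$$\lambda_1\Delta=I_0+R+\lambda_2s.\tag{12}$$

The inequality $g_{\lambda,x}(y)\ge0$ at $y=2\lambda_2^{-1/p}$ gives $\lambda_1\le(1+2^p)\lambda_2^{1/p}$. So $t=\lambda_1+\lambda_2$ satisfies $t\le C\lambda_2^{1/p}$. With $A=\lambda_2|X|^p$, it follows that

$$|t(X-x)|\le C(A^{1/p}+1),\qquad |W-A|\le C(A^{1/p}+1).$$

Choose $C_0\ge2$, depending only on $p$, so that $W\ge A/2$ on $\{A>C_0\}$. On that event,

$$\omega(t(X-x))\le CA\le C\,(W-\log(1+W)).$$

On its complement, $t(X-x)$ and $W$ are bounded by a constant. Set $\sigma^2=t^2\,\mathbb E[(X-x)^2;A\le C_0]$. For all $\theta$ below a small constant,

$$(\theta t)^ps+\mathbb E\,\omega(\theta t(X-x))\le C\theta^{p'}(\lambda_2s+R)+\theta^2\sigma^2.$$

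By (12), $\lambda_2s+R\le t\Delta$. Since $p'>1$, (10) with $\alpha=\theta t$ gives $J\ge\theta t\Delta/2-C\theta^2\sigma^2$ for all $\theta$ below a possibly smaller constant. Optimizing over $\theta$ yields

$$J\ge c\,t\Delta\,\min\{1,\ t\Delta/\sigma^2\}.\tag{13}$$

**Step 3: the case without rescaling.** We have

$$t(X-x)=-W+\big(A-\lambda_2+\lambda_2(X-x)\big).$$

The term in parentheses is at most $2A+3\lambda_2$ in absolute value. This bound has mean at most $5\lambda_2$, and is at most a constant on $\{A\le C_0\}$. On the same event, $W^2\le C(W-\log(1+W))$. Therefore $\sigma^2\le C(R+\lambda_2)$.

By (12), $t\Delta=I+R+\lambda_2(s+\Delta)$. Since $s+\Delta\le3$, we obtain $\sigma^2\le Ct\Delta/(s+\Delta)$. Now (13) gives $J\ge c(s+\Delta)I$.

**Step 4: the rescaled case.** Here $\lambda_2=1$ and $1\le t\le C$, so (12) gives $s\le C\Delta$.

On the bounded set $\{|y|^p\le C_0\}$ we have $(y-1)^2\le C\psi(y)$. By (8) and $(1-x)^2\le2(1-m)$, it follows that $\sigma^2\le C(1-m)$. Thus (13) gives $J\ge c\Delta^2/(1-m)$.

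By (7), $\Delta/(1-m)\ge1-e^{-I}\ge\frac12\min\{1,I\}$. Hence $J\ge c(s+\Delta)\min\{1,I\}$. ∎

### B.5 Proof of Theorem 9

The positivity shown in Step 1 of B.4 makes both programs feasible. Their feasible sets are closed, so the minima are attained. By Lemma 8(a), every feasible $n$ has positive coordinates.

**Part (a).** Suppose that $\mu_j$ is unbounded above and that $T_{\rm mon}=T$. A minimizer $n$ for $T_{\rm mon}$ is then also a minimizer for $T$. By Lemma 8(a), the function

$$f(x)=n_1I^L(\mu_1,x)+n_jI^U(\mu_j,x)$$

attains its minimum at some $x^*\in(-1,1)$. This minimum equals 1, since otherwise $n_j$ could be reduced. As $n$ is feasible for $T_{\rm mon}$ and $J\le I$, we must have $J^U(\mu_j,x^*)=I^U(\mu_j,x^*)$.

We claim that $x^*>m(\mu_j)$. The support of $\mu_j$ has at least three points, so $1$, $X$ and $|X|^p$ are linearly independent in $L^1(\mu_j)$. There is thus a bounded $\phi$ with $\mathbb E\phi=\mathbb E[\phi|X|^p]=0$ and $\mathbb E[\phi X]=1$. The distributions $(1+z\phi)\mu_j$ show that

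$$I^U(\mu_j,m(\mu_j)+z)=O(z^2)\qquad\text{as }z\downarrow0.$$

On the other hand, $I^L(\mu_1,\cdot)$ is convex, is positive at $m(\mu_j)$, and tends to 0 at 1. Its right derivative at $m(\mu_j)$ is therefore negative, and so is that of $f$. The claim follows by convexity.

Consequently $J^U(\mu_j,x^*)>0$, and a maximizer $\lambda$ in (4) is nonzero. We have $g_{\lambda,x^*}>g^\downarrow_{\lambda,x^*}$ on $(u_\lambda,\infty)$, which has positive $\mu_j$-probability. By (3), $I^U(\mu_j,x^*)>J^U(\mu_j,x^*)$, a contradiction.

If $\mu_1$ is unbounded below, take any $j\ne1$ and apply the reflected argument to $I^L(\mu_1,\cdot)$.

**Part (b).** Let $n$ attain $T=T(\mu)$, and fix $j\ne1$. By Lemma 8(a) and continuity, there is $x_0$ with

$$n_1I^L(\mu_1,x_0)=n_jI^U(\mu_j,x_0)\ge\tfrac12 .$$

In particular, $m(\mu_j)<x_0<m(\mu_1)$. Suppose that $x_0\ge0$. By the reflection of (7), $I^L(\mu_1,\cdot)$ is 1-Lipschitz on $[0,1]$. Hence $m(\mu_1)-x_0\ge1/(2n_1)\ge1/(2T)$.

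The point $x_1=x_0+1/(4T)$ thus lies between the two means, at distance at least $1/(4T)$ from each. It satisfies

$$I^L(\mu_1,x_1)\ge\frac1{4n_1},\qquad I^U(\mu_j,x_1)\ge\frac1{4n_j}.$$

If $x_0<0$, the same conclusions hold for $x_1=x_0-1/(4T)$, because $I^U(\mu_j,\cdot)$ is 1-Lipschitz on $[-1,0]$.

For every arm, put

$$n'_a=\frac{4n_a+1}{c_\epsilon\,(s(\mu)+1/(4T))}.$$

Proposition 10 gives $n'_1J^L(\mu_1,x)\ge1$ for $x\le x_1$, and $n_j'J^U(\mu_j,x)\ge1$ for $x\ge x_1$. As $j$ was arbitrary, $n'$ is feasible for $T_{\rm mon}$. Summing its coordinates proves (b).

**Part (c).** Define $v\in(0,1)$ by

$$v^p\big[1+(2^p-1)(\tfrac13-\tfrac h2)\big]=1.$$

Then $\beta=(2^p-1)v^p$ lies in $(3/4,4)$. Let $\eta$ put mass $\frac13-h$ at $2v$ and the rest at $-v$. Its mean is $-3vh$, and its slack is $s=\beta h/2\in(3h/8,2h)$. Take $\mu=(\eta^-,\eta)$.

By symmetry, the constraint at $x=0$ in (2) gives $T\ge1/I^U(\eta,0)$, and likewise $T_{\rm mon}\ge1/J^U(\eta,0)$. The vector $n_1=n_2=1/I^U(\eta,0)$ is feasible, so $T\le2/I^U(\eta,0)$. By (7), $I^U(\eta,0)\le3h$, which gives the lower bound on $T$.

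For the upper bound, consider the convex function

$$G(y)=|y|^p-1-\frac{\beta y}{3v}.$$

Direct substitution gives $G(-v)=G(2v)=s$. So $G\ge s$ outside $[-v,2v]$, while $G\ge-1-2\beta/3>-4$ inside. Thus $1+G/4$ is feasible in (3) at $x=0$, and $I^U(\eta,0)\ge\log(1+s/4)\ge h/12$. This gives $T\le24/h$.

Now let $z=\frac13+\frac{4h}3$. Let $\kappa$ put mass $z$ at $y=v(1-z)/z<2v$ and the rest at $-v$. Its mean is zero. Since $1+s=\frac23v^p(1+2^{p-1})$,

$$\mathbb E_\kappa|X|^p=v^p(1-z)\Big[1+\Big(\frac{1-z}z\Big)^{p-1}\Big]\le(1+s)(1-2h)<1 .$$

Let $\nu\succeq\kappa$ be obtained by moving the atom at $y$ to $2v$. As $z(1-z)\ge2/9$,

$$J^U(\eta,0)\le\mathrm{KL}(\eta,\nu)=d(\tfrac13-h,z)\le\frac{(7h/3)^2}{z(1-z)}\le25h^2.$$

Hence $T_{\rm mon}\ge1/(25h^2)$. ∎

### B.6 Proof of Corollary 11

In the last construction, increase $y$ slightly, keeping $y<2v$ and $\kappa\in\mathcal L$. Then $(\kappa^-,\kappa)$ is an instance with best arm 2. The pair $(\nu^-,\nu)$ is a helpful change of it that moves rewards by at most $2v-y\le12h$.

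Let $e_\delta=q_1(\nu^-,\nu)$. By (1) with $\mu=(\eta^-,\eta)$,

$$25h^2\,\mathbb E_\mu\tau\ \ge\ d(q_1(\mu),e_\delta)\ \ge\ (1-\delta)\log(1/e_\delta)-\log2 .$$

The claim follows from $\mathbb E_\mu\tau\le(24/h+o(1))\log(1/\delta)$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 12

Let $n^\circ$ attain $T_{\rm mon}(\mu)$. For an integer $N\ge2$, put $n_a=\lceil Nn_a^\circ\rceil$. For each $j\ne1$, the convex function

$$x\mapsto n_1J^L(\mu_1,x)+n_jJ^U(\mu_j,x)$$

is at least $N$. By Lemma 8(a), it has a minimizer $x_j\in(-1,1)$.

Zero is a subgradient at $x_j$. So Lemma 8(b) provides maximizers $\lambda^j$ for $J^U(\mu_j,x_j)$ and $\gamma^j$ for $J^U(\mu_1^-,-x_j)$ with $n_1\gamma_1^j=n_j\lambda_1^j$. This common value is positive. Otherwise $x_j$ would minimize both terms, each of which has infimum zero.

Multiply all the $\lambda^j$ and $\gamma^j$ by $1-\rho$. The functions $g_j^\pm$ are now at least $\rho$, and

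$$\mathbb E_\mu Y_j\ge N+|n|\log(1-\rho)>N-1$$

for small $\rho$. With $r=N-1$, we have a good plan of cost at most $(NT_{\rm mon}(\mu)+K)/(N-1)$. This bound tends to $T_{\rm mon}(\mu)$ as $N\to\infty$.

For each leader and each $n$, the plans form a subset of a Euclidean space. On this set $\lambda_2^j,\gamma_2^j>0$, so the functions $g_j^\pm$ and their minima are continuous in the parameters. By dominated convergence, so is $\mathbb E_\mu Y_j$. Being good for $\mu$ is therefore a relatively open condition, and the cost is continuous. It suffices to enumerate a countable dense subset of each of these sets. ∎

### C.2 Proof of the Sample Complexity in Theorem 13

Fix a plan $\pi^*$ in the sequence that is good for $\mu$, and let $c^*$ be its cost. For this plan, each $Y_j-r$ is bounded below and has a positive mean. So there is $\theta_0>0$ with $\mathbb Ee^{-\theta_0(Y_j-r)}\le1$ for all $j$. By Ville's inequality, in any round that keeps $\pi^*$,

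$$\mathbb P_\mu(D_{k,\pi^*}<\infty)\le Ke^{-\theta_0w_k}.\tag{14}$$

If $D_{k,\pi^*}=\infty$, the algorithm stops no later than during its run of $\pi^*$ in round $k$.

Round $k$ always uses at most $M_k^2(M_k\Lambda_k+2)=O(\ell_k^2)$ samples. For any $\delta$, the plan $\pi^*$ is kept in all sufficiently late rounds. Hence (14) gives $\mathbb E_\mu\tau<\infty$, and the algorithm stops almost surely.

For small $\delta$, the plan $\pi^*$ is kept in every round. The samples taken after round 1, together with those taken in round 1 on the event $\{D_{1,\pi^*}<\infty\}$, then have expectation

$$O\Big(\sum_{k\ge1}\ell_{k+1}^2e^{-\theta_0\sqrt{\ell_k}}\Big)=o(1).$$

On the event $\{D_{1,\pi^*}=\infty\}$, only plans of cost at most $c^*$ are run. Each passed block therefore uses at most $c^*$ samples per unit of credit. We account for the samples as follows.

- Before the last block, arm 1 has credit below $\Lambda_1$.
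- By (6), the other arms have total expected credit at most $M_1(w_1+1)$.
- The failed blocks and the last block use at most $M_1^2$ samples.

Therefore

$$\mathbb E_\mu\tau\le c^*\big(\Lambda_1+M_1(w_1+1)\big)+M_1^2+o(1)=(c^*+o(1))\log(1/\delta).$$

Lemma 12 now gives $\limsup_{\delta\to0}\mathbb E_\mu\tau/\log(1/\delta)\le T_{\rm mon}(\mu)$. Theorem 6 gives the matching lower bound. ∎
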